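\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,bm}
\usepackage[round,comma,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{{\bm{\varepsilon}}}
\newcommand{\bchi}{{\bm{\chi}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Popt}{P_{\mathrm{opt}}}
\newcommand{\Phat}{\widehat{P}_{\mathrm{opt}}}
\newcommand{\Op}{O_{\mathrm{P}}}

\title{Optimal noise reduction for time series data:\\ a proof by commutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Wouters and Diks (2026) determine the projection onto a dynamic subspace that best recovers a latent signal from noisy observations. We give a short proof of their theorem, for an arbitrary and possibly singular noise covariance. It rests on the fact that taking a regression residual commutes with multiplication by a matrix. As a consequence, the error of the optimal projection is the residual of the error of any other projection, and is therefore no larger. The competing projections are never parametrized, and nothing is differentiated. The same fact yields the formula for the remaining noise in three lines. We also give a short, self-contained proof of the square-root convergence rate of the estimated denoiser, under weaker assumptions.
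\end{abstract}

\section{Introduction}

A multivariate time series often owes all of its serial dependence to a signal that moves in a subspace of small dimension. If the signal is observed with white noise, one can try to recover it by projecting each observation onto that subspace. The orthogonal projection is the obvious candidate \citep{Bathia2010,Lam2011}. An oblique projection does better whenever the noise inside the subspace is correlated with the noise outside it.

\citet{WD2026}, henceforth WD, identify the projection with the smallest mean squared error (MSE). This is their main result, Theorem~1. Their Theorem~2 describes the noise that survives this projection, and their Theorem~3 gives the convergence rate of its sample version. They prove the first by matrix calculus, the second by splitting the noise into cases and components, and the third with V-statistics and perturbation bounds for individual eigenvectors. The purpose of this paper is to prove these results more simply. We keep the notation and theorem numbers of WD and use none of their results.

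\paragraph{Our contributions}
First, we reduce the main theorem to the identity
\begin{equation}\label{eq:intro}
\Popt\be=R\be=PR\be=R(P\be).
\end{equation}
Here $\be$ is the noise, $P$ is any projection onto the dynamic space, and $R$ takes the residual of a regression on the observable part of the noise. The denoising error of $P$ is $P\be$. A residual is no larger in mean square than the variable being regressed, so $\Popt$ is optimal.

Second, the same commutation step proves the theorem on the remaining noise, with no case distinction.

Third, we obtain the convergence rate from the fact that the estimator is a smooth function of the sample autocovariances. This removes the assumption of distinct eigenvalues and weakens the mixing condition.

\paragraph{Related literature}
Three strands of earlier work are relevant.

The first concerns denoising. \citet{DW2023} derived the optimal projection for functional time series. Both that paper and WD interpret it as a regression of the parallel noise on the orthogonal noise, and both obtain it by optimizing over a matrix of coefficients. We take the regression viewpoint from them.

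The second is Gauss--Markov theory. The optimal denoiser is the best linear unbiased estimator in a linear model with mean space $\M$ and possibly singular covariance \citep{Albert1973,Rao1974}. The operation $R$ is the covariance adjustment of \citet{Rao1967}. The shortest general proof known to us uses linear zero functions, the approach developed by \citet{BS1996}. It shows that any competitor differs from the candidate by a linear function of the least squares residuals, shows that the candidate is uncorrelated with those residuals, and applies Pythagoras' theorem. Identity~\eqref{eq:intro} dispenses with the first of these steps: all that it uses about $P$ is that $P$ fixes $\M$.

Two other arguments in this strand are close to ours. \citet{Freedman2006} proves the case of scalar covariance from the fact that an orthogonal projection shortens vectors. In the theory of shorted operators \citep{AT1975}, the proof of Proposition~4.2 in \citet{CMS2001} uses that a positive operator supported on a subspace is fixed by a projection onto it. That is the counterpart, for covariance matrices, of the middle equality in~\eqref{eq:intro}. The same proposition identifies the range of the minimal operator as an intersection of subspaces, as in Theorem~\ref{thm:remaining}. Its proof relies on projections that are selfadjoint for a semidefinite form and on the Anderson--Trapp theorem, neither of which we need.

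Our ingredients are thus classical, and the pattern of~\eqref{eq:intro} is that of the Rao--Blackwell theorem. What we offer is their arrangement. The best classical proofs of optimality are already short, and the saving over them is the one step just described. The saving over the three proofs in WD is considerably larger.

The third strand is perturbation theory. The contour integral in Appendix~\ref{app:asymptotics} is a standard device; see \citet{Kato1966}, and \citet{Tyler1981} for the use of eigenprojections in statistics.

\section{Methodology}

The observations are $\by_t=\bx_t+\be_t\in\mathbb{R}^n$, $t\in\mathbb{Z}$, where all series are stationary with finite second moments. The signal $\bx_t$ takes values in the dynamic space $\M$, which is spanned by the orthonormal columns of an $(n\times d)$-matrix $U$. The noise $\be_t$ is white with mean zero. We write $\Sigma_{\bv}$ for the covariance matrix of a series $\{\bv_t\}$. As in WD, $\Sigma_{\by}=\Sigma_{\bx}+\Sigma_{\be}$, which holds when signal and noise are uncorrelated. The matrix $\Sigma_{\be}$ may be singular.

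Until Section~\ref{sec:estimation} we fix $t$ and omit it. Equalities between random vectors hold almost surely.

\subsection{Noise reduction by projection}

A \emph{denoising matrix} is a projection onto $\M$, that is, a matrix $P$ with range in $\M$ that fixes every vector of $\M$. Since it fixes $\bx$, its error is
\begin{equation}\label{eq:error}
P\by-\bx=P\be .
\end{equation}

The observable part of the noise is $\be^\perp=(I_n-UU^\top)\be$. Write $\be^\perp=W_\perp\bchi$, where the columns of the $(n\times d_\perp)$-matrix $W_\perp$ are orthonormal eigenvectors for the non-zero eigenvalues of $\Sigma_{\be^\perp}$. Then $\Sigma_{\bchi}$ is invertible and the columns of $W_\perp$ are orthogonal to $\M$. Hence $\bchi=W_\perp^\top\be$ and $\Sigma_{\bx}W_\perp=0$, so that
\begin{equation}\label{eq:cross}
\E[\be\bchi^\top]=\Sigma_{\be}W_\perp=\Sigma_{\by}W_\perp .
\end{equation}
If $d_\perp=0$, all terms containing $W_\perp$ or $\bchi$ are read as zero.

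\subsection{MSE-optimal denoising}

For a square-integrable random vector $\bv$ of any length, let
\[
R\bv=\bv-\E[\bv\bchi^\top]\,\Sigma_{\bchi}^{-1}\bchi
\]
be its residual after regression on $\bchi$. The formula shows that $R$ is linear, that $R\bchi=\mathbf{0}$, and that
\begin{equation}\label{eq:commute}
R(A\bv)=A\,R\bv\qquad\text{for every constant matrix }A .
\end{equation}
It also gives $\E[(R\bv)\bchi^\top]=0$, and hence Pythagoras' identity
\begin{equation}\label{eq:pyth}
\E\|\bv\|^2=\E\|R\bv\|^2+\E\|\bv-R\bv\|^2 .
\end{equation}
These facts suffice for the main theorem.

\begin{theorem}\label{thm:optimal}
Minimizing $\E\|\bx-P\by\|^2$ over all projections $P$ onto $\M$ is a convex problem, and it is solved by
\begin{equation}\label{eq:Popt}
\Popt=UU^\top\bigl(I_n-\Sigma_{\by}W_\perp\Sigma_{\bchi}^{-1}W_\perp^\top\bigr).
\end{equation}
A projection $P$ onto $\M$ attains the minimum if and only if $P\by=\Popt\by$.
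\end{theorem}

\begin{proof}
The constraints $PU=U$ and $UU^\top P=P$ are affine, and the objective is the mean squared norm of an affine function of $P$, so the problem is convex. The matrix $\Popt$ meets the constraints because $W_\perp^\top U=0$.

The operation $R$ annihilates $\be-UU^\top\be=W_\perp\bchi$. By \eqref{eq:commute} and \eqref{eq:cross}, therefore,
\begin{equation}\label{eq:key}
R\be=UU^\top R\be=\Popt\be .
\end{equation}
In particular $R\be$ lies in $\M$, so every projection $P$ onto $\M$ fixes it:
\[
\Popt\be=P\,R\be=R(P\be).
\]
Now \eqref{eq:pyth} with $\bv=P\be$ gives $\E\|P\be\|^2\ge\E\|\Popt\be\|^2$, with equality exactly when $P\be=\Popt\be$. By \eqref{eq:error}, this is the claim.
\end{proof}

In words, the errors of all denoising matrices have the same residual $R\be$, and the error of $\Popt$ consists of that residual alone.

Since $(P-\Popt)\by=(P-\Popt)W_\perp\bchi$ and $\Sigma_{\bchi}$ is invertible, the minimizers are the projections with $PW_\perp=\Popt W_\perp$. Thus $\Popt$ is the only minimizer of the form $UU^\top+UQW_\perp^\top$ to which WD reduce the problem, and it is the only minimizer of any form if $d+d_\perp=n$. Otherwise minimizers can differ, but only in directions that the data never visit.

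We turn to the noise that is left. Let $\M_\varepsilon$ be the noise space, the column space of $\Sigma_{\be}$, in which $\be$ takes its values. Let the columns of $W$ and $W_{\mathrm c}$ be orthonormal bases of $\M_\varepsilon$ and $\M\cap\M_\varepsilon$, respectively. Put $\be^{\mathrm c}=W_{\mathrm c}W_{\mathrm c}^\top\be$, with $W_{\mathrm c}W_{\mathrm c}^\top=0$ if the intersection is $\{\mathbf{0}\}$. (WD denote this case by $\M\cap\M_\varepsilon=\emptyset$.)

\begin{theorem}\label{thm:remaining}
The error of optimal denoising is
\begin{equation}\label{eq:remaining}
\Popt\by-\bx=\be^{\mathrm c}-\Cov[\be^{\mathrm c},\be^\perp]\,W_\perp\Sigma_{\bchi}^{-1}W_\perp^\top\be^\perp .
\end{equation}
In particular, it vanishes if $\M\cap\M_\varepsilon=\{\mathbf{0}\}$.
\end{theorem}

\begin{proof}
By \eqref{eq:error} and \eqref{eq:key} the error is $R\be$ and lies in $\M$. It also lies in $\M_\varepsilon$, because $R\be=R(WW^\top\be)=WW^\top R\be$. Hence $R\be=W_{\mathrm c}W_{\mathrm c}^\top R\be=R\be^{\mathrm c}$, which is \eqref{eq:remaining} since $\bchi=W_\perp^\top\be^\perp$.
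\end{proof}

\subsection{Estimation}\label{sec:estimation}

We recall the estimator of WD, whose first stage is due to \citet{Lam2011}. Let $\Sigma_{\by}(k)=\Cov[\by_{t+k},\by_t]$. For a sample $\by_1,\dots,\by_T$ with mean $\bar{\by}$, let
\[
\widehat\Sigma_{\by}(k)=\frac1{T-k}\sum_{t=1}^{T-k}(\by_{t+k}-\bar{\by})(\by_t-\bar{\by})^\top .
\]
Given real coefficients $c_1,\dots,c_{k_0}$, define
\[
K=\sum_{k=1}^{k_0}c_k\,\Sigma_{\by}(k)\Sigma_{\by}(k)^\top,
\qquad
\widehat K=\sum_{k=1}^{k_0}c_k\,\widehat\Sigma_{\by}(k)\widehat\Sigma_{\by}(k)^\top .
\]
Let $\widehat V$ hold orthonormal eigenvectors for the $d$ leading eigenvalues of $\widehat K$, and put
\[
\widehat\Sigma_{\be^\perp}=(I_n-\widehat V\widehat V^\top)\,\widehat\Sigma_{\by}(0)\,(I_n-\widehat V\widehat V^\top).
\]
Let the diagonal matrix $\widehat\Sigma_{\bchi}$ hold the $d_\perp$ leading eigenvalues of $\widehat\Sigma_{\be^\perp}$, and let $\widehat W_\perp$ hold corresponding orthonormal eigenvectors. The estimated denoiser is
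\[
\Phat=\widehat V\widehat V^\top\bigl(I_n-\widehat\Sigma_{\by}(0)\,\widehat W_\perp\widehat\Sigma_{\bchi}^{-1}\widehat W_\perp^\top\bigr).
\]

Here ``leading'' means largest in absolute value, which allows for coefficients $c_k$ of either sign. WD take the largest eigenvalues and treat the non-zero eigenvalues of $K$ as positive. In that situation the two rules agree with probability tending to one, by Lemmas~\ref{lem:moments} and~\ref{lem:smooth} below.

\subsection{Asymptotic theory}

As in WD, the dimension $n$ is fixed, and $d$ and $d_\perp$ are known. We need two assumptions.

\begin{assumption}\label{ass:K}
The column space of $K$ is $\M$.
\end{assumption}

\begin{assumption}\label{ass:mixing}
The series $\{\by_t\}$ is strictly stationary, $\E\|\by_t\|^4<\infty$, and its $\psi$-mixing coefficients satisfy $\sum_{\ell\ge1}\psi(\ell)<\infty$.
\end{assumption}

Both follow from the assumptions of WD. Independence of signal and noise (their Assumption~2) puts the columns of $\Sigma_{\by}(k)$, $k\ge1$, and hence those of $K$, in $\M$. Their Assumptions~3 and~4 give $K$ exactly $d$ non-zero eigenvalues, so its column space is all of $\M$. Their Assumption~5 is our Assumption~\ref{ass:mixing} with the stronger condition $\sum_\ell\ell\,\psi^{1/2}(\ell)<\infty$.

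\begin{theorem}\label{thm:asymptotics}
Under Assumptions~\ref{ass:K} and~\ref{ass:mixing}, the matrix $\Phat$ is well defined with probability tending to one, and $\|\Phat-\Popt\|=\Op(T^{-1/2})$. For each fixed $t$,
\[
\bigl\|\Phat\by_t-\bx_t-\be_t^{\mathrm c}+\Cov[\be_t^{\mathrm c},\be_t^\perp]\,W_\perp\Sigma_{\bchi}^{-1}W_\perp^\top\be_t^\perp\bigr\|=\Op(T^{-1/2}).
\]
In particular, $\|\Phat\by_t-\bx_t\|=\Op(T^{-1/2})$ if $\M\cap\M_\varepsilon=\{\mathbf{0}\}$.
\end{theorem}

Appendix~\ref{app:asymptotics} contains the proof. It never compares individual eigenvectors, so both $K$ and $\Sigma_{\be^\perp}$ may have repeated non-zero eigenvalues. For $\Sigma_{\be^\perp}$ this already happens with isotropic noise when $n-d\ge2$. In that case the columns of $W_\perp$ are not identified, and a perturbation bound for single eigenvectors does not apply.

\appendix
\section{Asymptotic analysis}\label{app:asymptotics}

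We show that the sample autocovariances converge at rate $T^{-1/2}$ and that $\Phat$ depends smoothly on them. Both lemmas are standard, and we include their proofs. Matrix norms are operator norms.

\subsection{Sample autocovariances}

Recall that $\psi(\ell)$ is the smallest constant such that
\[
|\mathrm P(A\cap B)-\mathrm P(A)\mathrm P(B)|\le\psi(\ell)\,\mathrm P(A)\mathrm P(B)
\]
for all events $A\in\sigma(\by_s:s\le0)$ and $B\in\sigma(\by_s:s\ge\ell)$.

\begin{lemma}\label{lem:moments}
Under Assumption~\ref{ass:mixing}, $\|\widehat\Sigma_{\by}(k)-\Sigma_{\by}(k)\|=\Op(T^{-1/2})$ for each fixed $k\ge0$.
\end{lemma}

\begin{proof}
Let $f$ and $g$ be square-integrable and measurable with respect to the first and second $\sigma$-field above. Then $|\Cov[f,g]|\le\psi(\ell)\,\E|f|\,\E|g|$. For simple functions this follows by summing over level sets, and in general by approximation in $L^2$.

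Let $Z_t$ be an entry of $\by_t$ or of $\by_{t+k}\by_t^\top$. It is square-integrable, and $|\Cov[Z_0,Z_\ell]|\le\psi(\ell-k)(\E|Z_0|)^2$ for $\ell>k$. An average of $N$ consecutive $Z_t$ therefore has variance at most
\[
\frac1N\sum_{\ell\in\mathbb Z}|\Cov[Z_0,Z_\ell]|=O(N^{-1}).
\]
By Chebyshev's inequality it is within $\Op(N^{-1/2})$ of its expectation. Each entry of $\widehat\Sigma_{\by}(k)$ is a fixed quadratic polynomial in such averages, with $N=T$ or $N=T-k$. At their expectations this polynomial equals the corresponding entry of $\Sigma_{\by}(k)$.
\end{proof}

\subsection{Smoothness and convergence of the denoiser}

For a real symmetric matrix $B$ with eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_n|$ and orthonormal eigenvectors $\bv_1,\dots,\bv_n$, put
\[
F_{r,j}(B)=\sum_{a=1}^r\lambda_a^{-j}\,\bv_a\bv_a^\top,\qquad j=0,1 .
\]

\begin{lemma}\label{lem:smooth}
Let $A$ be symmetric of rank $r$. Then $F_{r,0}$ and $F_{r,1}$ are well defined and smooth on a neighborhood of $A$ in the symmetric matrices. If $A$ is positive semidefinite, then on this neighborhood the $r$ leading eigenvalues are also the $r$ largest.
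\end{lemma}

\begin{proof}
The case $r=0$ is trivial. Otherwise choose $\rho>0$ so small that the closed discs of radius $\rho$ around $0$ and around the distinct non-zero eigenvalues of $A$ are disjoint. Let $\Gamma$ consist of the positively oriented boundaries of all these discs except the one around $0$.

Suppose $\|B-A\|<\rho$. By Weyl's inequality, the eigenvalues of $A$ and $B$, listed in decreasing order, differ by at most $\|B-A\|$. So $r$ eigenvalues of $B$ lie strictly inside $\Gamma$, and the others lie in $(-\rho,\rho)$. The former are the leading ones, and also the largest ones if $A$ is positive semidefinite. Since $(zI_n-B)^{-1}=\sum_a(z-\lambda_a)^{-1}\bv_a\bv_a^\top$, Cauchy's formula gives
\[
F_{r,j}(B)=\frac1{2\pi i}\oint_\Gamma z^{-j}(zI_n-B)^{-1}\,\mathrm dz .
\]
The right-hand side involves no choice of eigenvectors. It is smooth in $B$, because the contour is fixed and compact and $zI_n-B$ is invertible on it.
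\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asymptotics}]
The estimator $\Phat$ is built from $\widehat\Sigma_{\by}(0),\dots,\widehat\Sigma_{\by}(k_0)$ by polynomial operations and the two steps
\[
\widehat V\widehat V^\top=F_{d,0}(\widehat K),
\qquad
\widehat W_\perp\widehat\Sigma_{\bchi}^{-1}\widehat W_\perp^\top=F_{d_\perp,1}(\widehat\Sigma_{\be^\perp}).
\]
Apply this construction to the population autocovariances. By Assumption~\ref{ass:K}, the first step receives the matrix $K$, of rank $d$, and returns $UU^\top$. The second step receives
\[
(I_n-UU^\top)\Sigma_{\by}(I_n-UU^\top)=W_\perp\Sigma_{\bchi}W_\perp^\top,
\]
of rank $d_\perp$, and returns $W_\perp\Sigma_{\bchi}^{-1}W_\perp^\top$. The final output is thus $\Popt$.

By Lemma~\ref{lem:smooth} the construction is smooth near the population autocovariances, and hence Lipschitz on a small ball around them. By Lemma~\ref{lem:moments} the sample autocovariances lie in that ball with probability tending to one, and $\|\Phat-\Popt\|=\Op(T^{-1/2})$.

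Finally, by Theorem~\ref{thm:remaining}, the vector displayed in Theorem~\ref{thm:asymptotics} equals $(\Phat-\Popt)\by_t$. Its norm is at most $\|\Phat-\Popt\|\,\|\by_t\|=\Op(T^{-1/2})$.
\end{proof}

\end{document}
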